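# A MARTINGALE PROOF OF THE ORACLE INEQUALITY FOR RISK HULL MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the data-driven choice of a regularization parameter in the Gaussian inverse problem $Y=Af+\epsilon\xi$, for spectral filters that increase with the parameter. Marteau (2010) proved an oracle inequality for risk hull minimization in this setting by means of the theory of ordered processes. We give a short proof in which the only maximal inequality taken from outside is Doob's. It rests on the fact that a sum of independent centered variables with monotone coefficients is, up to its initial value, an average of martingales with a common endpoint. We keep Marteau's variance condition, drop his polynomial hypotheses, and allow any deterministic non-negative penalty. The constants are explicit when the homogeneity ratio $S$ of the family satisfies $1<S<\infty$. The boundary case $S=1$ is treated separately for the risk hull penalty, with a constant that depends on the family and on the weight of the penalty.

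**Mathematics Subject Classification.** 62G05, 62G20.

*Keywords and phrases.* Inverse problems, oracle inequality, risk hull, monotone filters, Doob's inequality.

## 1. INTRODUCTION

Let $A$ be a compact operator between Hilbert spaces. Our task is to estimate $f$ from $Y=Af+\epsilon\xi$, where $\xi$ is a Gaussian white noise and $\epsilon>0$ is known. In the singular bases of $A$, the observations read
$$y_k=b_k\theta_k+\epsilon\xi_k,\qquad k\ge1. \tag{1.1}$$
Here the $b_k>0$ are the singular values, $b_k\to0$, the sequence $\theta\in\ell^2$ lists the coefficients of $f$, and the $\xi_k$ are independent standard Gaussian variables. We write $s_k=\epsilon/b_k$.

A filter is a sequence with values in $[0,1]$. A regularization method supplies a family of filters $\Lambda=(\lambda(t))_{t\in T}$ with $T\subseteq\mathbb R^+$, and thereby the estimators $\hat\theta_t=(\lambda_k(t)y_k/b_k)_{k\ge1}$. The loss $\ell(t)=\|\hat\theta_t-\theta\|^2$ has expectation
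$$R(t)=B(t)+V(t),\qquad B(t)=\sum_k(1-\lambda_k(t))^2\theta_k^2,\qquad V(t)=\sum_k\lambda_k^2(t)s_k^2. \tag{1.2}$$
One would like to select $t$ from the data and do nearly as well as $\inf_tR(t)$. For projection filters, Cavalier and Golubev [4] based such a selection on the following notion.

**Definition 1.1.** A risk hull is a deterministic function $H$ on $T$, which may depend on $\theta$, such that $\mathbb E\sup_{t\in T}[\ell(t)-H(t)]\le0$.

Their rule, risk hull minimization (RHM), minimizes an estimate of a hull. Marteau [12] extended it to monotone families of filters, and his main result is the oracle inequality [12, Thm. 4.1]. The aim of this paper is an elementary proof of that inequality.

Section 2 describes the selection rule and the earlier proofs. Section 3 gives the assumptions and a uniform comparison of the loss, the risk and the estimated risk, from which a hull follows. The oracle inequality is stated in Section 4, and Section 5 contains the proofs. They use one maximal inequality, which is proved in Section 6 independently of the rest.

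## 2. THE PENALIZED RISK PRINCIPLE

### 2.1. The selection rule

An unbiased estimator of $R(t)-\|\theta\|^2$ is
$$U(t)=\sum_k\{\lambda_k^2(t)-2\lambda_k(t)\}(b_k^{-2}y_k^2-s_k^2)+V(t).$$
Given a deterministic function $\mathrm{pen}:T\to[0,\infty)$, set
$$t^*\in\arg\min_{t\in T}\{U(t)+\mathrm{pen}(t)\},\qquad\theta^*=\hat\theta_{t^*}. \tag{2.1}$$
As in [12], it is understood that a measurable minimizer exists. The choice $\mathrm{pen}=0$ is unbiased risk estimation (URE). The RHM rule is the choice $\mathrm{pen}=(1+\alpha)U_0$, where $\alpha>0$ and
$$U_0(t)=\inf\{u>0:\mathbb E\,\eta(t)\mathbf 1_{\{\eta(t)>u\}}\le\epsilon^2\},\qquad\eta(t)=\sum_k\lambda_k^2(t)s_k^2(\xi_k^2-1). \tag{2.2}$$

### 2.2. Earlier proofs

The difficulty is to control the noise in $\ell(t)$ and $U(t)$ for all $t$ at once. Cavalier, Golubev, Picard and Tsybakov [5] did so for finite families, at a cost that grows with the number of filters. For projections the noise terms are random walks, and martingale inequalities are available [4]. For other filters they are in general not martingales, an obstacle noted in [11] and [12].

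The usual substitute is the theory of ordered processes of Kneip [9] and Cao and Golubev [3]. Marteau [12] takes a maximal inequality from this theory and derives from it a bound at random indices. He also bounds $U_0$ from below by expanding a characteristic function, and builds a hull on a specially chosen grid. Related oracle inequalities are due to Golubev [8], for a different penalty, and to Bellec and Yang [2], for aggregation in the direct model. The former uses chaining and the latter generic chaining.

Our proof needs no chaining, no grid and no lower bound on $U_0$. Lemma 6.1 reduces monotone coefficients to random walks by an exact identity, and one integration then takes care of all levels of the risk.

Several ingredients are borrowed. The centering at a reference filter and the variance bounds of Section 5.1 follow [5], [12, Cor. 6.5] and [8, Lem. 5]. That a bound of this shape needs no help from the penalty is suggested by the results on URE in [4, Sect. 2.4] and [12, Thm. 4.2]. Writing a function as an average of the indicators of its level sets is a classical device for empirical processes; see Dudley [7] and Baraud [1]. The integration is a form of peeling, close to the argument for Lenglart's inequality [10].

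## 3. RISK HULL

### 3.1. Assumptions and construction

Throughout, $V(t)<\infty$ for all $t$, and each map $t\mapsto\lambda_k(t)$ is non-decreasing. Put $\Delta(t)=\sup_k\lambda_k^2(t)s_k^2$ and, following [5, 12],
$$S=\frac{\sup_{t}\Delta(t)}{\inf_{t}\Delta(t)},\qquad L_T=\log^2S,\qquad\omega(x)=\epsilon^{-2}\sup\{\Delta(t):V(t)\le x\Delta(t)\}, \tag{3.1}$$
with $\sup\emptyset=0$. These three quantities do not depend on $\epsilon$. We suppose that $0<\inf\Delta\le\sup\Delta<\infty$, since otherwise the bounds of [12] are void.

The remaining assumption is the variance condition [12, (4.4)]:
$$\sum_k\lambda_k^2(t)b_k^{-4}\le C_T\sum_k\lambda_k^4(t)b_k^{-4}\qquad\text{for all }t\in T. \tag{3.2}$$
Necessarily $C_T\ge1$. For $S>1$, define
$$c=480\sqrt{C_T}\,\max(1,1/\log S). \tag{3.3}$$

**Proposition 3.1.** *Assume (3.2) and $1<S<\infty$. Fix $t_0\in T$ and $\gamma>0$, and set*
$$x=\gamma^{-2}L_T,\qquad r_0=R(t_0)+\epsilon^2x\,\omega(x).$$
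*There is a random variable $W\ge0$ with $\mathbb EW\le5r_0$ such that, almost surely, for all $t\in T$ and for both $F=\ell$ and $F=U$,*
$$\big|F(t)-F(t_0)-R(t)+R(t_0)\big|\le c\gamma\,\big(R(t)+W\big). \tag{3.4}$$

This is all that the oracle inequality requires. As a by-product we obtain a hull.

**Corollary 3.2.** *Assume $1<S<\infty$ and let $K=2400\max(1,1/\log S)$. For all $t_0\in T$ and $\gamma>0$, whether or not (3.2) holds,*
$$H(t)=(1+\gamma)R(t)+\gamma R(t_0)+K^2\epsilon^2\gamma^{-1}L_T\,\omega(K^2\gamma^{-2}L_T)$$
*is a risk hull.*

The hull in [12, Thm. 3.2] contains the further non-negative terms $(1+\gamma)(1+\alpha)U_0(t)+C^*\epsilon^2/\alpha$, for arbitrary $\alpha>0$. It is printed without a constant in the argument of $\omega$. Such a constant does arise at the end of the proof of [12, Cor. 6.5], and the next example shows that it cannot be omitted in general.

### 3.2. An example

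Let $\epsilon=1$, $\theta=0$, $b_1=b_2=2$ and $T=\{1/4,1/2\}$. For a given $S\ge1$, take
$$\lambda(1/4)=(S^{-1/2},0,0,\dots),\qquad\lambda(1/2)=(1,1,0,\dots).$$
Condition (3.2) holds with $C_T=S$. The polynomial hypotheses of [12] hold with $d=1$, $C_1=C_2=1/2$ and $C_3=C_4=4$. Moreover $U_0=0$, because $\mathbb E\eta^2(t)\le1/4$.

If $\gamma>\log S$, then $\omega(\gamma^{-2}L_T)=0$. Letting $\alpha\to\infty$ in the hull as printed in [12] would therefore give $\mathbb E\max_t\eta(t)\le3\gamma/4$. By Jensen's inequality, the left side is at least $\frac14\mathbb E(\xi_2^2-1)_+$. This is a contradiction when $S$ is close to $1$ and $\gamma$ is small.

## 4. ORACLE EFFICIENCY

**Theorem 4.1.** *Let $\Lambda$ be a monotone family satisfying (3.2) and $1<S<\infty$. Let $\theta^*$ be given by (2.1), with any deterministic non-negative penalty, and let $c$ be as in (3.3). Then for all $\theta\in\ell^2$, $t\in T$ and $0<\gamma\le1/(2c)$,*
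$$\mathbb E\|\theta^*-\theta\|^2\le(1+24c\gamma)\{R(t)+\mathrm{pen}(t)\}+20c\,\epsilon^2\gamma^{-1}L_T\,\omega(\gamma^{-2}L_T). \tag{4.1}$$

Marteau's theorem [12, Thm. 4.1] concerns the RHM rule with $\alpha>1$. It asserts that there are $B_1,D_1,\gamma_1>0$, independent of $\epsilon$, such that for all $t\in T$ and $0<\gamma<\gamma_1$,
$$\mathbb E\|\theta^*-\theta\|^2\le(1+B_1\gamma)\{R(t)+(1+\alpha)U_0(t)\}+D_1\epsilon^2\gamma^{-1}L_T\,\omega(\gamma^{-2}L_T)+\frac{D_1\epsilon^2}{\alpha-1}. \tag{4.2}$$
For $S>1$, this follows from (4.1) with $B_1=24c$, $D_1=20c$ and $\gamma_1=1/(2c)$. The last term and the restriction $\alpha>1$ are not needed. Taking $\mathrm{pen}=0$ gives the inequality for URE [12, Thm. 4.2]. Once $S\ge e$, the constants depend on $C_T$ alone, so $T$ may vary with $\epsilon$.

The statement in [12] formally includes $S=1$, where $L_T=0$. For completeness we cover this case too.

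**Proposition 4.2.** *Assume (3.2) and $S=1$. There is a constant $C$, depending only on $(b_k)$ and $\Lambda$, such that the RHM estimator satisfies*
$$\mathbb E\|\theta^*-\theta\|^2\le\inf_tR(t)+C(1+\alpha)\epsilon^2.$$
*In particular, for $\alpha>1$, (4.2) holds with $D_1=C(\alpha^2-1)$.*

Here the dependence of $D_1$ on $\alpha$ is unavoidable. In the example of Section 3.2 with $S=1$, the larger filter is selected when $\xi_2^2>2$, whatever $\alpha$ is. The risk of $\theta^*$ thus exceeds $R(1/4)$ by a fixed positive amount, which (4.2) bounds by $D_1/(\alpha-1)$ as $\gamma\to0$.

We have not optimized the numerical constants. Since Theorem 4.1 uses only the sign of the penalty, it does not explain the better practical behavior of RHM reported in [4].

## 5. PROOFS

### 5.1. Proof of Proposition 3.1

*Step 1: the noise terms.* The functions $h_1(z)=z^2$ and $h_2(z)=2z-z^2$ increase on $[0,1]$. For $i=1,2$, put $D_{ik}(t)=h_i(\lambda_k(t))-h_i(\lambda_k(t_0))$ and
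$$G_i(t)=\sum_kD_{ik}(t)\,\theta_ks_k\,\xi_k,\qquad Q_i(t)=\sum_kD_{ik}(t)\,s_k^2\,(\xi_k^2-1).$$
Substituting $y_k/b_k=\theta_k+s_k\xi_k$ and expanding the squares gives
$$\begin{aligned}\ell(t)-\ell(t_0)-R(t)+R(t_0)&=Q_1(t)+G_1(t)-G_2(t),\\ U(t)-U(t_0)-R(t)+R(t_0)&=-Q_2(t)-2G_2(t).\end{aligned}\tag{5.1}$$
Let $Z$ be any of the four processes $G_i,Q_i$. It has the form $\sum_ka_k(t)X_k$, with $X_k=\xi_k$ or $X_k=\xi_k^2-1$, and each $a_k$ is monotone on $T$.

*Step 2: their coefficients.* For $0\le v\le u\le1$, both
$$h_1(u)-h_1(v)=(u+v)(u-v)\qquad\text{and}\qquad h_2(u)-h_2(v)=(u-v)(2-u-v)$$
are at most $2u(1-v)$. Write $t^+=\max(t,t_0)$ and $t^-=\min(t,t_0)$. For $Z=G_i$ we obtain
$$\sum_ka_k^2(t)\le4\Delta(t^+)B(t^-).$$
For $Z=Q_i$, condition (3.2) gives
$$\sum_ka_k^2(t)\le4\sum_k\lambda_k^2(t^+)s_k^4\le4C_T\,\Delta(t^+)V(t^+).$$

Set $w(t)=R(t)+r_0$, which dominates both $B(t^-)$ and $V(t^+)$. By the definition of $\omega$, every $\tau\in T$ satisfies $x\Delta(\tau)\le V(\tau)+\epsilon^2x\,\omega(x)$. Hence $x\Delta(t^+)\le w(t)$, and also $x\Delta(t^+)\le Sx\Delta(t_0)\le Sr_0$. In all four cases, therefore,
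$$\sum_ka_k^2(t)\le\frac{4C_T}{x}\,w(t)\min\{w(t),Sr_0\}. \tag{5.2}$$

*Step 3: integration over the levels of $w$.* Put
$$p=4\max(1,\log S),\qquad\delta=c\gamma/3=40p\sqrt{C_T/x},\qquad M(r)=\sup\{|Z(t)|:w(t)\le r\}.$$
For $r>0$, apply Corollary 6.2 on the set $\{t:w(t)\le r\}$. It shows that the series $Z$ converges almost surely on all of this set and, by (5.2), that
$$\|M(r)\|_p\le\frac{\delta r}{2}\min(1,Sr_0/r)^{1/2}.$$
Since $p\ge4$, Markov's inequality yields
$$\mathbb P(M(r)>\delta r)\le2^{-p}\min(1,Sr_0/r)^2.$$
Let $N_Z$ be the Lebesgue measure of the random set $\{r>0:M(r)>\delta r\}$. Integrating in $r$ and using $2^p\ge2S$, we find
$$\mathbb EN_Z\le2^{-p}\cdot2Sr_0\le r_0.$$
If $|Z(t)|>\delta w(t)$, this random set contains the interval $[w(t),|Z(t)|/\delta)$. Consequently
$$|Z(t)|\le\delta\,(w(t)+N_Z)\qquad\text{for all }t\in T. \tag{5.3}$$
Take $W=r_0+N_{G_1}+N_{G_2}+N_{Q_1}+N_{Q_2}$. Then $\mathbb EW\le5r_0$, and (3.4) follows from (5.1) and (5.3). $\square$

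### 5.2. Proof of Theorem 4.1

Apply Proposition 3.1 with $t_0$ equal to the index $t$ in (4.1). Write $P=R(t_0)+\mathrm{pen}(t_0)$. Since $\mathrm{pen}(t^*)\ge0$, the definition of $t^*$ gives $U(t^*)-U(t_0)\le\mathrm{pen}(t_0)$. By (3.4) for $U$ and $c\gamma\le1/2$,
$$R(t^*)\le P+\tfrac12\big(R(t^*)+W\big),\qquad\text{that is,}\qquad R(t^*)+W\le2(P+W).$$
Using (3.4) for both $\ell$ and $U$,
$$\ell(t^*)-\ell(t_0)\le U(t^*)-U(t_0)+2c\gamma\big(R(t^*)+W\big)\le\mathrm{pen}(t_0)+4c\gamma(P+W).$$
Taking expectations, $\mathbb E\ell(t^*)\le(1+4c\gamma)P+20c\gamma r_0$. As $r_0\le P+\epsilon^2\gamma^{-2}L_T\,\omega(\gamma^{-2}L_T)$, this proves (4.1). $\square$

### 5.3. Proof of Corollary 3.2

The first line of (5.1) does not involve $Q_2$. For $Q_1$, the bound $h_1(u)-h_1(v)\le u^2$ gives $\sum_ka_k^2(t)\le\Delta(t^+)V(t^+)$ without (3.2). Thus (3.4) holds for $F=\ell$ with $K/5$ in place of $c$, and
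$$\mathbb E\sup_t\big[\ell(t)-(1+K\gamma/5)R(t)\big]\le\mathbb E\big[\ell(t_0)-R(t_0)+K\gamma W/5\big]\le K\gamma r_0.$$
It remains to replace $\gamma$ by $\gamma/K$. $\square$

### 5.4. Proof of Proposition 4.2

We repeat the argument with another weight $w$. By scaling, let $\epsilon=1$. Below, $C$ depends only on $(b_k)$ and $\Lambda$ and may change from line to line.

The function $\Delta$ is constant, and (3.2) gives $\sum_k\lambda_k^2(t)s_k^4\le C_T\Delta V(t)$. So the indices with $s_k^2>2C_T\Delta$ contribute at most half of $V(t)$. Only finitely many indices remain, because $b_k\to0$. Hence $V(t)\le C$ and $\sum_k\lambda_k^2(t)s_k^4\le C$. Also $U_0(t)\le\mathbb E\eta^2(t)\le C$, since $\mathbb E\eta\mathbf 1_{\{\eta>u\}}\le\mathbb E\eta^2/u$.

Choose $t_0$ with $B(t_0)\le\inf B+1$, and put
$$w(t)=B(t)-B(t_0)+2\ \ge\ \max\{1,|B(t)-B(t_0)|\}.$$
For $0\le v\le u\le1$ and $i=1,2$, the factorizations in Step 2 give $(h_i(u)-h_i(v))^2\le4u\,(h_2(u)-h_2(v))$. Moreover $\sum_k|D_{2k}(t)|\theta_k^2=|B(t)-B(t_0)|$ and $\lambda_k(t^+)s_k^2\le C$. Therefore $\sum_ka_k^2(t)\le Cw(t)$ for $G_1$ and $G_2$. The same holds for $Q_1$ and $Q_2$, because $w\ge1$.

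Step 3 with $p=4$ and $\delta=1/6$ now gives $\mathbb P(M(r)>r/6)\le\min(1,C/r^2)$. Both expressions in (5.1) are thus at most $(w(t)+N)/2$ in absolute value, where $N\ge0$ and $\mathbb EN\le C$. Since $U(t^*)-U(t_0)\le C(1+\alpha)$ and $V\le C$, we obtain as in Section 5.2
$$w(t^*)\le C(1+\alpha)+N,\qquad\ell(t^*)-\ell(t_0)\le C(1+\alpha)+w(t^*)+N.$$
Take expectations and use $R(t_0)\le\inf R+C$. $\square$

## 6. ORDERED SUMS

We write $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm. Doob's inequality [6, Ch. VII] states that a martingale or non-negative submartingale $(Y_j)_{j\le m}$ satisfies $\|\max_j|Y_j|\|_p\le\frac p{p-1}\|Y_m\|_p$ for $p>1$. In this section, $T$ is any non-empty subset of $\mathbb R$.

**Lemma 6.1.** *Let $p\ge2$ and let $X_1,\dots,X_n\in L^p$ be independent and centered. Let each $a_k:T\to\mathbb R$ be monotone, in either direction. Then $Z(t)=\sum_{k\le n}a_k(t)X_k$ satisfies*
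$$\Big\|\sup_{t\in T}|Z(t)|\Big\|_p\le5\sup_{t\in T}\|Z(t)\|_p.$$

*Proof.* The set of coefficient vectors in $\mathbb R^n$ has a countable dense subset. By monotone convergence we may therefore assume $T=\{t_1<\dots<t_m\}$. Put $d_k=a_k(t_m)-a_k(t_1)$ and write
$$a_k(t_j)=a_k(t_1)+d_k\,q_k(j),$$
where $q_k$ is non-decreasing with values in $[0,1]$ and $q_k(m)=1$. If $d_k=0$, take $q_k\equiv1$. Since $q=\int_0^1\mathbf 1_{\{q>u\}}\,du$ for $q\in[0,1]$,
$$Z(t_j)-Z(t_1)=\int_0^1Y_j(u)\,du,\qquad Y_j(u)=\sum_{k:\,q_k(j)>u}d_kX_k.$$
For fixed $u\in(0,1)$, the index sets are deterministic and grow with $j$. So $(Y_j(u))_j$ is a martingale, and its last term is $Z(t_m)-Z(t_1)$ whatever $u$ is. The inequalities of Minkowski and Doob give
$$\Big\|\max_j|Z(t_j)|\Big\|_p\le\|Z(t_1)\|_p+\int_0^1\Big\|\max_j|Y_j(u)|\Big\|_p\,du\le\|Z(t_1)\|_p+2\|Z(t_m)-Z(t_1)\|_p.$$
The right side is at most $5\max_j\|Z(t_j)\|_p$. $\square$

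**Corollary 6.2.** *Let $X_k=\xi_k$ for all $k$, or $X_k=\xi_k^2-1$ for all $k$. Let the functions $a_k:T\to\mathbb R$, $k\ge1$, be monotone, and let $\kappa>0$ satisfy $\sum_ka_k^2(t)\le\kappa^2$ on $T$. Then almost surely $Z(t)=\sum_ka_k(t)X_k$ converges uniformly on $T$, and*
$$\Big\|\sup_{t\in T}|Z(t)|\Big\|_p\le10p\kappa\qquad\text{for all }p\ge4.$$

*Proof.* For $|v|\le1/4$ we have $\mathbb Ee^{vX_k}\le e^{2v^2}$. Indeed, the logarithm of the left side is either $v^2/2$ or $-v-\frac12\log(1-2v)$, and the latter is at most $v^2/(1-2|v|)$. For a finite sum, independence then gives
$$\mathbb E\exp\big(|Z(t)|/(4\kappa)\big)\le2e^{1/8}\le e.$$
Using $|z|^p\le(p/e)^pe^{|z|}$, we get $\|Z(t)\|_p\le4e^{-3/4}p\kappa\le2p\kappa$. Lemma 6.1 now proves the bound for finite sums.

To pass to the series, let $\bar a_k=\sup_t|a_k(t)|$. This is the value or the limit of $|a_k|$ at one of the two ends of $T$, so $\sum_k\bar a_k^2\le2\kappa^2$. For fixed $m$, the sequence $n\mapsto\sup_t|\sum_{m<k\le n}a_k(t)X_k|$ is a submartingale. By Doob's inequality and the finite case, its supremum over $n$ has $L^p$ norm at most $20p(\sum_{k>m}\bar a_k^2)^{1/2}$, which tends to $0$ as $m\to\infty$. The partial sums are therefore almost surely uniformly Cauchy, and Fatou's lemma carries the bound over to their limit. $\square$

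## REFERENCES

[1] Y. Baraud, Bounding the expectation of the supremum of an empirical process over a (weak) VC-major class. arXiv:1411.5571.

[2] P.C. Bellec and D. Yang, The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517.

[3] Y. Cao and Y. Golubev, On oracle inequalities related to smoothing splines. *Math. Meth. Stat.* **15** (2006) 398–414.

[4] L. Cavalier and Y. Golubev, Risk hull method and regularization by projections of ill-posed inverse problems. *Ann. Statist.* **34** (2006) 1653–1677.

[5] L. Cavalier, G.K. Golubev, D. Picard and A.B. Tsybakov, Oracle inequalities for inverse problems. *Ann. Statist.* **30** (2002) 843–874.

[6] J.L. Doob, *Stochastic Processes*. Wiley, New York (1953).

[7] R.M. Dudley, Universal Donsker classes and metric entropy. *Ann. Probab.* **15** (1987) 1306–1326.

[8] Y. Golubev, On universal oracle inequalities related to high-dimensional linear models. *Ann. Statist.* **38** (2010) 2751–2780.

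[9] A. Kneip, Ordered linear smoothers. *Ann. Statist.* **22** (1994) 835–866.

[10] E. Lenglart, Relation de domination entre deux processus. *Ann. Inst. H. Poincaré Sect. B* **13** (1977) 171–179.

[11] H. Li and F. Werner, Empirical risk minimization as parameter choice rule for general linear regularization methods. arXiv:1703.07809.

[12] C. Marteau, Risk hull method for spectral regularization in linear statistical inverse problems. *ESAIM: PS* **14** (2010) 409–434.
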